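\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ed}{\mathrm{ed}}
\newcommand{\sgn}{\mathrm{sgn}}

\title{The Value of Secrecy in Adversarial Task Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A requester whose workers can be attacked may randomize the allocation of tasks and keep the outcome secret, or may commit to an assignment that the attacker will see. Hajaj and Vorobeychik found in simulations that the two options yield almost the same utility. We determine when this is guaranteed, and at what rate.

Suppose that $B$ worker--task pairs can be assigned, $\tau=\rho B$ workers can be disabled, and the utility of each task is an arbitrary monotone function of its surviving workers. We show that every randomized strategy can be replaced by a deterministic assignment, within the same budget, which loses at most a fraction $6\sqrt{\kappa\rho\ln(e/\rho)}$ of its worst-case utility. Here $\kappa$ is a utility-weighted team size of the strategy. The bound does not depend on the numbers of workers and tasks, and for $\rho\le1/4$ it is optimal up to constant factors. We then consider $m=B$ binary labeling tasks with optimally weighted voting and at most half of the workers attacked. If proficiencies are bounded away from $1/2$, the worst-case relative gap is $\Theta(\sqrt{\rho\ln(e/\rho)})$ as a function of $\rho\le1/4$, and $\Theta(1/\sqrt m)$ when one worker is attacked. For one attacked worker and proficiencies at least $1/2+\gamma$, the worst-case gap vanishes if and only if $\gamma\sqrt m\to\infty$.
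\end{abstract}

\section{Introduction}

Randomization is the standard defense in security games, but it helps only as long as its outcome stays hidden. In task allocation this is a demanding requirement, since every worker has to be told what to do. Hajaj and Vorobeychik~\cite{HV17} therefore studied two attackers: one sees the defender's randomized strategy, and the other sees the realized assignment. Their main empirical finding was that the distinction hardly matters. The gap was below 3\% for homogeneous tasks, and below 0.6\% for heterogeneous tasks with one worker per task. They gave no bound on the gap, and left heterogeneous tasks with several workers per task open.

We study this gap with no restriction on the number of workers per task and with any number of attacked workers. The natural approach is to draw one assignment from the randomized strategy and appeal to concentration. This fails for two reasons. A few tasks may carry most of the utility, so the outcome need not be concentrated at all. Moreover, the attacker chooses after the draw, from a set of attacks which grows with the number of workers.

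Our main result (Proposition~\ref{p:main}) overcomes both obstacles for arbitrary monotone task utilities. Let $\rho$ be the number of attacked workers divided by the budget. Any randomized strategy can be made deterministic, within the same budget, at a relative loss of
\[
6\sqrt{\kappa\,\rho\ln(e/\rho)} .
\]
The parameter $\kappa$ measures the team size of the strategy. It is at most $2k$ if teams have at most $k$ workers and no attack destroys more than half of the expected utility. For $\rho\le1/4$ the joint dependence on $\kappa$ and $\rho$ is optimal, including the logarithm (Proposition~\ref{p:tight}). The proof spends a small part of the budget on random backup teams. An exponential inequality shows that their contribution cancels the fluctuations of the draw, however large these are.

We then turn to the binary labeling tasks of~\cite{HV17}, with optimally weighted voting, proficiencies at least $1/2+\gamma$, and at most half of the workers attacked. Here no assumption on team sizes is needed: the gap is $O(\gamma^{-1}\sqrt{\rho\ln(e/\rho)})$ (Proposition~\ref{p:label}). This dependence on $\rho$ is optimal even for identical, error-free workers (Proposition~\ref{p:log}). For the original game, with $m$ tasks and a single attacked worker, the gap is $O(1/(\gamma\sqrt m))$ (Proposition~\ref{p:single}), which is optimal in $m$ for fixed $\gamma$. Finally, when $\gamma=a/\sqrt m$ for any constant $a>0$, the gap can stay bounded away from zero as $m\to\infty$ (Proposition~\ref{p:counter}). Thus the empirical finding of~\cite{HV17} holds asymptotically for all instances exactly when $\gamma\sqrt m\to\infty$.

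\paragraph{Related Work}
A later paper of Hajaj and Vorobeychik~\cite{HV18} allows several targets and gives a heuristic for assigning several workers to a task. Schwartz and Tokekar~\cite{ST20} study redundant assignment of error-free agents, each serving one task, and give a hardness result and a heuristic. Neither bounds the gap to randomized strategies. Constantinescu and Wattenhofer~\cite{CW25} solve both the deterministic and the randomized problem for what is, in our terms, a single task with additive utility. The benefit of randomization has also been studied in network interdiction~\cite{BNO16}.

Another line of work simplifies mixed strategies by sampling. Lipton and Young~\cite{LY94} obtain strategies of logarithmic support. They also consider playing several sampled strategies at once and keeping the best outcome. This is the idea closest to our backups, but applied to whole assignments it multiplies the budget. Purification in Lipschitz games~\cite{AS13} needs each player to have little influence on the others, whereas we allow one task to dominate. Giving valuable items more protection also appears in robust submodular maximization~\cite{OSU18,BMSC17}, where the benchmark is the best deterministic solution.

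We use three further known ideas: the rounding argument of Beck and Fiala~\cite{BF81}, a two-stage choice of vertices familiar from graph discrepancy~\cite{EGPS88}, and the nonconcavity of the value of information discovered by Radner and Stiglitz~\cite{RS84}.

\section{Model}

There is a set $W$ of $n$ workers and a set $T$ of $m$ tasks. Task $t$ has a utility function $f_t:2^W\to\mathbb R_{\ge0}$ which is monotone under inclusion and has $f_t(\emptyset)=0$. An \emph{assignment} $s=(S_t)_{t\in T}$ gives each task a \emph{team} $S_t\subseteq W$. Its \emph{size} is $\sum_t|S_t|$, and it is \emph{feasible} if its size is at most the budget $B$. The attacker disables a set $A$ of at most $\tau$ workers, where $1\le\tau\le B$ are integers. Throughout,
\[
\rho=\tau/B,\qquad L=\ln(e/\rho).
\]
For an assignment $s$, or a distribution $q$ over assignments, put
\[
v(s,A)=\sum_t f_t(S_t\setminus A),\qquad v(q,A)=\E_{s\sim q}\,v(s,A),\qquad v(\cdot)=\min_{|A|\le\tau}v(\cdot,A).
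\]
A \emph{randomized strategy} is a distribution over feasible assignments. Let $D$ be the maximum of $v(s)$ over feasible assignments, and $R$ the maximum of $v(q)$ over randomized strategies. These are the defender's Stackelberg values against the two attackers. We assume $R>0$ and call $1-D/R$ the \emph{gap}. Our upper bounds use the budget only in expectation, so we call any distribution over assignments with expected size at most $B$ a \emph{policy}.

The setting of~\cite{HV17} is that of a \emph{labeling instance}. Here $B=m$, and task $t$ has a utility $u_t\ge0$ and a uniformly random binary label. Worker $w$ reports this label correctly with probability $p_{wt}\ge1/2$, independently of the others. Reports of attacked workers are lost. The defender combines the remaining reports by the optimal rule, which is a weighted majority~\cite{NP82}. Let $\err_t(S)$ be its error probability on the reports of $S$, and set $\err_t(\emptyset)=1$, since an uncompleted task earns nothing. Then $f_t(S)=u_t(1-\err_t(S))$ is monotone. In~\cite{HV17}, $\tau=1$ and proficiencies are \emph{task-independent}, meaning $p_{wt}=p_w$.

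A labeling instance has \emph{margin} $\gamma\in(0,1/2]$ if every $p_{wt}\ge1/2+\gamma$. Writing $U=\sum_tu_t$, we have
\begin{equation}\label{e:basic}
\err_t(S)\le e^{-2\gamma^2|S|},\qquad\text{and}\qquad R\ge U/4\ \text{ if } n\ge2\tau .
\end{equation}
The first bound is Hoeffding's inequality for the simple majority. The second follows by giving each task to one uniformly random worker.

\section{Homogeneous tasks}

We begin with equal utilities, where ordinary rounding is enough. This case is a useful baseline for the rest of the paper.

\begin{prop}\label{p:hom}
In a labeling instance with task-independent proficiencies and all $u_t=1$, we have $D\ge R-\tau$.
\end{prop}
\begin{proof}
Since $p_w\ge1/2$, we have $f_t(S)\le\sum_{w\in S}p_w$. Let $x_w$ be the expected number of tasks of $w$ under an optimal randomized strategy, increased if necessary so that $\sum_wx_w=m$. Then $\sum_{w\notin A}p_wx_w\ge R$ for every attack $A$. The polytope $\{x':\lfloor x_w\rfloor\le x'_w\le\lceil x_w\rceil,\ \sum_wx'_w=m\}$ has integral vertices, and one of them satisfies $\sum_wp_wx'_w\ge\sum_wp_wx_w$. Give each worker $w$ its own $x'_w$ tasks. An attack $A$ removes at most $\sum_{w\in A}p_wx_w+\tau$, so at least $R-\tau$ remains.
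\end{proof}

For $n\ge2\tau$ the gap is therefore at most $4\rho$.

\section{Heterogeneous tasks}

With unequal utilities, redundancy is indispensable. If only one task has positive utility, every deterministic assignment with one worker per task is worth nothing. We now show that a little redundancy suffices.

\subsection{From a randomized to a deterministic strategy}

Our starting point is the following inequality. In it, $X$ is the utility of a sampled team and $Z$ is the utility of the best backup. We write $x_+=\max(x,0)$.

\begin{prop}\label{p:ineq}
Let $X,Z\ge0$ be bounded independent random variables and let $\theta>0$. If $\Pr[Z\le y]\le\exp(-\E(X-y)_+/\theta)$ for all $y\ge0$, then
\[
\E\exp(-\max(X,Z)/\theta)\le\exp(-\E X/\theta).
\]
\end{prop}
\begin{proof}
By scaling, take $\theta=1$. The function $H(y)=\E\max(X,y)=y+\E(X-y)_+$ is Lipschitz, tends to infinity, and has derivative $\Pr[X\le y]$ almost everywhere. Hence
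\[
\E e^{-\max(X,Z)}=\int_0^\infty e^{-y}\Pr[X\le y]\Pr[Z\le y]\,dy\le\int_0^\infty H'(y)e^{-H(y)}\,dy=e^{-\E X}.\qedhere
\]
\end{proof}

Neither the variance nor the range of $X$ appears in the conclusion. This is what allows us to handle tasks of any value.

Fix a policy $q$, and let $q_t$ be the distribution of its team $S_t$. The \emph{exposure} of $q$ is
\[
Q=\E_q\sum_t|S_t|\,f_t(S_t).
\]
A \emph{backup plan} for $q$ is a family of weights $\nu_t(S)\ge0$ such that, for every task $t$, every $y\ge0$, and every $A\subseteq W$ with $|A|\le\tau+4\rho n$,
\begin{equation}\label{e:backup}
\sum_{S:\,f_t(S\setminus A)>y}\nu_t(S)\ \ge\ \E_q\big(f_t(S_t\setminus A)-y\big)_+ .
\end{equation}
Its \emph{cost} is $\sum_{t,S}\nu_t(S)|S|$. Algorithm~\ref{alg} frees part of the budget by dropping sampled teams at random, and spends it on backups.

\begin{algorithm}[hbt]
\caption{Rounding with backups}\label{alg}
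\textbf{input:} A policy $q$, a backup plan $\nu$ of cost at most $K>0$, and $\delta\in[\rho,1/2]$\\
\textbf{return:} A feasible assignment $s$
\begin{algorithmic}[1]
\State $\theta\gets K/(\delta B)$
\Repeat
\For{each task $t$, independently}
\State with probability $1-2\delta$ draw a main team from $q_t$; otherwise leave it empty
\State make each $S\subseteq W$ a backup independently with probability $1-e^{-\nu_t(S)/\theta}$
\State $S_t\gets$ the union of the main team and the backups
\EndFor
\Until{$\sum_t|S_t|\le B$}
\State \Return $s=(S_t)_{t\in T}$
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{p:round}
Algorithm~\ref{alg} takes at most $1/\delta$ rounds in expectation. With probability at least $1/2$, its output satisfies
\begin{equation}\label{e:round}
v(s,A)\ge(1-2\delta)\,v(q,A)-4\rho Q-\frac{2K\rho L}{\delta}
\end{equation}
simultaneously for all $A$ with $|A|\le\tau$.
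\end{prop}
\begin{proof}
The assignment drawn in one round has expected size at most $(1-2\delta)B+K/\theta=(1-\delta)B$. By Markov's inequality it is feasible with probability at least $\delta$. It thus suffices to show that a single round violates~\eqref{e:round} with probability at most $\delta/2$. We may assume $Q>0$, since otherwise $v(q,A)=0$ for all $A$.

We first reduce the number of attacks. Define
\[
\ell_w=\E_q\sum_{t:\,w\in S_t}f_t(S_t),\qquad \omega_w=\frac{\ell_w}{Q}+\frac1n .
\]
The $\ell_w$ sum to $Q$, so the weights $\omega_w$ sum to $2$. Put each worker of weight at least $2/B$ in a group by itself. Pack the others greedily into groups of weight in $[2/B,4/B)$, with at most one lighter group left over. There are at most $B$ groups.

For $|A|\le\tau$, let $\bar A$ be the union of the groups which meet $A$. The set $\bar A\setminus A$ has weight at most $4\rho$. Hence $|\bar A|\le\tau+4\rho n$. Also, enlarging $A$ to $\bar A$ affects only teams which meet $\bar A\setminus A$, so
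\begin{equation}\label{e:closure}
v(q,\bar A)\ge v(q,A)-\sum_{w\in\bar A\setminus A}\ell_w\ge v(q,A)-4\rho Q .
\end{equation}
The number of different sets $\bar A$ is at most $\sum_{i\le\tau}\binom Bi\le(eB/\tau)^\tau=e^{\tau L}$.

Now fix $\bar A$. Let $X_t$ be the utility of the main team of $t$ after $\bar A$ is removed. Let $Z_t$ be the largest such utility of a backup of $t$, or $0$ if there is none. By~\eqref{e:backup}, for $y\ge0$,
\[
\Pr[Z_t\le y]=\exp\Big(-\frac1\theta\sum_{S:\,f_t(S\setminus\bar A)>y}\nu_t(S)\Big)\le\exp\big(-\E(X_t-y)_+/\theta\big).
\]
Monotonicity gives $v(s,\bar A)\ge\sum_t\max(X_t,Z_t)$. By independence and Proposition~\ref{p:ineq},
\[
\E\exp(-v(s,\bar A)/\theta)\le\exp\big(-(1-2\delta)\,v(q,\bar A)/\theta\big).
\]
So $v(s,\bar A)<(1-2\delta)v(q,\bar A)-2\theta\tau L$ has probability at most $e^{-2\tau L}$. The probability that this happens for some $\bar A$ is at most $e^{-\tau L}\le\rho/e\le\delta/2$. Otherwise~\eqref{e:round} follows from $v(s,A)\ge v(s,\bar A)$, from~\eqref{e:closure}, and from $\theta\tau=K\rho/\delta$.
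\end{proof}

Every policy can supply its own backups, which gives the main result.

\begin{prop}[Main result]\label{p:main}
Let the task utilities be arbitrary monotone functions. Let $q$ be a policy with $v(q)>0$ and exposure $Q$, and put $\kappa=Q/v(q)$. Then
\[
D\ge\Big(1-6\sqrt{\kappa\rho\ln(e/\rho)}\Big)\,v(q).
\]
\end{prop}
\begin{proof}
Take $\nu_t(S)=q_t(S)f_t(S)$. Condition~\eqref{e:backup} holds because $f_t(S)\ge f_t(S\setminus A)-y$, and the cost is $Q$. Let $\delta=\sqrt{2\kappa\rho L}$. Since $Q\ge v(q)$, we have $\kappa\ge1$ and $\delta\ge\rho$. If $\delta>1/2$ the claim is trivial. Otherwise $4\rho Q\le2Q\rho L/\delta$, and Proposition~\ref{p:round} gives
\[
D\ge(1-2\delta-4\kappa\rho L/\delta)\,v(q)=(1-4\delta)\,v(q).
\]
Finally, $4\sqrt2<6$.
\end{proof}

If all teams of $q$ have at most $k$ members, then $Q\le k\,v(q,\emptyset)$. This yields the bound on $\kappa$ stated in the introduction.

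\subsection{Labeling tasks}

For labeling tasks, random sets of workers make cheap backups. They remove the dependence on team size altogether.

\begin{prop}\label{p:label}
In every labeling instance with margin $\gamma$ and $n\ge2\tau$, the gap is at most $324\,\gamma^{-1}\sqrt{\rho\ln(e/\rho)}$.
\end{prop}
\begin{proof}
Let $\delta=\sqrt{\rho L}/\gamma\ge\rho$. We may assume $\delta\le1/2$, so $\rho\le1/16$, and every set $A$ in~\eqref{e:backup} has $|A|\le3n/4$. For real $j>0$, let $W_j$ contain each worker independently with probability $\min(1,j/n)$. For $|A|\le3n/4$ we claim that
\begin{equation}\label{e:regret}
\E\big[f_t(W\setminus A)-f_t(W_j\setminus A)\big]\le u_te^{-\gamma^2j/3}.
\end{equation}
If $j\ge n$, the left side is zero. Otherwise~\eqref{e:basic} bounds it by $u_t\big(1-\frac jn(1-e^{-2\gamma^2})\big)^{n/4}$, and the claim follows from $1-e^{-2\gamma^2}\ge\frac32\gamma^2$.

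Let $q^0$ be any policy and let $k=3L/\gamma^2$. Obtain $q$ by replacing every team of more than $k$ workers with a copy of $W_k$. The expected size does not increase. By~\eqref{e:regret}, $v(q)\ge v(q^0)-\rho U$. The exposure of $q$ is at most $kU$.

Next, set $j_i=3(i+1)/\gamma^2$ and
\[
\nu_t(S)=u_t\sum_{i\ge1}2^{2-i}\Pr[W_{j_i}=S].
\]
The cost is at most $K=36U/\gamma^2$. To verify~\eqref{e:backup}, let $\Delta=f_t(W\setminus A)-y$. The right side of~\eqref{e:backup} is at most $\Delta_+$, so assume $\Delta>0$ and choose $i\ge1$ with $2^{-i}u_t<\Delta\le2^{1-i}u_t$. For $j=j_i$, the expectation in~\eqref{e:regret} is at most $2^{-i-1}u_t<\Delta/2$. By Markov's inequality, $f_t(W_{j_i}\setminus A)>y$ with probability at least $1/2$. The left side of~\eqref{e:backup} is therefore at least $2^{1-i}u_t\ge\Delta$.

Proposition~\ref{p:round} now produces a feasible $s$ with
\begin{equation}\label{e:any}
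v(s)\ge v(q^0)-(\rho+2\delta+12\delta^2+72\delta)U\ge v(q^0)-81\delta U .
\end{equation}
Take $q^0$ to be an optimal randomized strategy and use $U\le4R$.
\end{proof}

The argument is constructive, and its running time need not be exponential in $\tau$. In the next statement we count draws from standard distributions as single steps.

\begin{prop}\label{p:alg}
Fix $\gamma\in(0,1/2]$ and $\varepsilon\in(0,1)$. For labeling instances with task-independent proficiencies, margin $\gamma$ and any $\tau\le n/2$, there is an expected polynomial time algorithm which, with probability at least $1/2$, returns a feasible $s$ with $v(s)\ge(1-\varepsilon-324\gamma^{-1}\sqrt{\rho L})R$.
\end{prop}
\begin{proof}
Let $\eta=\varepsilon/16$, $j=3\gamma^{-2}\ln(1/\eta)$ and $k=j/\eta$. In an optimal randomized strategy, replace each team larger than $j$ with $W_j$, and discard the latter if $|W_j|>k$. By~\eqref{e:regret} and Markov's inequality, this gives a policy with teams of size at most $k$ and value at least $R-2\eta U$.

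Round proficiencies to a grid of step $\eta/k$. By coupling the reports, this changes the accuracy of any such team by at most $\eta$. Workers now fall into constantly many classes. Since $v(q)$ is concave in $q$, some optimal policy with teams of size at most $k$ is invariant under permutations within classes. For each task, it mixes constantly many team compositions. Its utility depends on an attack only through the number of targets in each class. It can therefore be found by a linear program of polynomial size, and its true value is at least $R-4\eta U\ge(1-\varepsilon)R$.

Use this policy as $q^0$ in~\eqref{e:any}. The backups of task $t$ can be generated by drawing a Poisson number of teams, with mean $4u_t/\theta\le B$, from the distribution proportional to $\nu_t$.
\end{proof}

\subsection{Lower bounds}

We now show that these rates are optimal. The square root appears for every number of targets. Call a worker \emph{perfect} if all its proficiencies equal $1$.

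\begin{prop}\label{p:sqrt}
For all $\tau\le m/4$ there is a labeling instance with $n\ge2\tau$ perfect workers and gap at least $\sqrt\rho/5$.
\end{prop}
\begin{proof}
Let $M=\lceil\sqrt{\tau m}\rceil\ge2\tau$. Take $M$ heavy tasks of utility $1/M$ and $m-M$ tasks of utility $1/m$, so $U\le2$. If a feasible assignment gives at most one worker to each of $\tau$ heavy tasks, the attacker makes it fall short of $U$ by at least $\tau/M\ge\sqrt\rho/2$. Otherwise at least $M/2$ tasks have two or more workers. Then at least $M/2$ tasks have none, and the shortfall is at least $M/(2m)\ge\sqrt\rho/2$. Thus $D\le(1-\sqrt\rho/4)U$. One random worker per task gives $R\ge(1-\tau/n)U$, and we take $n$ large.
\end{proof}

The logarithm has a different cause. A secret random pair of workers is rarely disabled, but the pairs of a public assignment form a graph, and the attacker can look for a dense subgraph. The defender may try to distract the attacker by loading other tasks unevenly; the vector $y$ below accounts for this. We write $\ed(A)$ for the number of edges inside $A$, and $y(A)=\sum_{w\in A}y_w$.

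\begin{prop}\label{p:dense}
Let $z$ be a sufficiently large integer, and let $\tau\ge z^2$, $n=z\tau$, $M=\lfloor10^{-10}\tau z^2\ln z\rfloor$ and $\Lambda=M/z^2$. Consider a loopless multigraph on $W$ with at least $M/10$ edges, and a vector $y$ with $y(W)=0$ and all $y_w\ge-4\Lambda/z$. Then some set $A$ of exactly $\tau$ vertices has $\ed(A)+y(A)\ge8\Lambda$.
\end{prop}
\begin{proof}
Let $d_w=(-y_w)_+$. The sum of the $i$ largest entries of $y$ is concave in $i$, vanishes at $0$ and $n$, and has maximum $d(W)$. Its value at $\tau$ is thus at least $d(W)/z$, so we may assume $d(W)\le8z\Lambda$. Let $H$ be the set of vertices of degree at least $b=M/(20n)=z\Lambda/(20\tau)$. At least $M/20$ edges lie inside $H$.

First suppose that $|H|\le n/400$. Enlarge $H$ to size $\lfloor n/400\rfloor$, put $r=n/|H|\ge400$, and let $A$ be a uniformly random $\tau$-subset of $H$. It contains a given vertex of $H$ with probability $r/z$, and a given pair with probability at least $r^2/(2z^2)$. Hence $\E[\ed(A)+y(A)]\ge(r^2/40-8r)\Lambda\ge8\Lambda$.

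Now suppose that $|H|>n/400$. At most $n/800$ vertices have $d_w>6400\Lambda/\tau$. Removing them from $H$ leaves a set $H'$ with $|H'|\ge n/800\ge\tau$. Let $A_1$ contain each vertex of $W$ independently with probability $\pi=1/(4z)$. Put $h=\lceil10^8\Lambda/\tau\rceil$, so that $h\le2\cdot10^8\Lambda/\tau\le(\ln z)/50$ for large $z$. Call $w\in H'$ \emph{rich} if at least $h$ edges join it to $A_1$.

We claim that each $w\in H'$ is rich with probability at least $\pi$. This is clear if $h$ parallel edges join $w$ to one neighbor. Otherwise, generate $A_1$ by first sampling vertices with probability $\pi'=4h/b$, and then keeping each with probability $\pi/\pi'$. For large $z$ we have $\pi\le\pi'\le1$ and $\pi/\pi'\ge10^{-11}$. The number of edges from $w$ to the first sample has mean $\mu\ge4h$ and variance at most $h\mu$. By Chebyshev's inequality, it is at least $h$ with probability at least $1/2$. At most $h$ neighbors witness this event, and all of them are kept with probability at least $10^{-11h}\ge1/z$. The claim follows.

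Consequently, with probability at least $\pi/2$, at least $\pi|H'|/2\ge\tau/6400$ vertices are rich. Also, $\E|A_1|=\tau/4$, and $d(A_1)$ is a sum of independent terms in $[0,4\Lambda/z]$ with total mean at most $2\Lambda$. Chernoff bounds give
\[
\Pr[|A_1|>\tau/2]+\Pr[d(A_1)>12\Lambda]\le e^{-\tau/12}+2^{-3z}<\pi/2 .
\]
Fix an outcome with enough rich vertices in which neither of these two events occurs. Add $\lceil\tau/6400\rceil$ rich vertices to $A_1$, and then further vertices of $H'$, until the set $A$ has size $\tau$. Then $\ed(A)\ge h\tau/12800\ge7800\Lambda$, while $y(A)\ge-d(A)\ge-6412\Lambda$.
\end{proof}

\begin{prop}\label{p:log}
There are constants $c,\rho_0>0$ such that, whenever $m^{1/3}\le\tau\le\rho_0m$, some labeling instance with $n\ge2\tau$ perfect workers has gap at least $c\sqrt{\rho\ln(e/\rho)}$.
\end{prop}
\begin{proof}
Define $n,M,\Lambda$ as in Proposition~\ref{p:dense}, using the least positive integer $z$ for which $z^2M\ge m$. For small $\rho$ we have $z^4\ln z=\Theta(1/\rho)$. If $\rho_0$ is small enough, then $z$ is large, $z^2\le\rho^{-1/2}\le\tau$, and $2M\le m$. Take $M$ heavy tasks of utility $1$ and $m-M$ light tasks of utility $\lambda=3/(z(z-1))$. Then $\lambda m\le4M$, so $U\le5M$. Put $V=M+3m/z^2$.

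Let $q$ give a uniformly random pair of workers to each heavy task, and a uniformly random worker to each of $m-2M$ light tasks. Since $\lambda(1-1/z)=3/z^2$,
\[
v(q)\ge M(1-z^{-2})+3(m-2M)/z^2=V-7\Lambda .
\]

Now consider a feasible assignment $s$, and let $J$ be the total size of its heavy teams. Let $x_w$ be $\lambda$ times the number of light tasks given to $w$, so $x(W)\le\lambda(m-J)\le4M$. Put $y_w=x_w-x(W)/n$. Then $y(W)=0$ and $y_w\ge-4M/n\ge-4\Lambda/z$. For $|A|=\tau$, let $N(A)$ count the heavy tasks whose teams lie inside $A$. We have
\[
v(s,A)\le M-N(A)+x(W)-x(A)\le V-\big[\,3J/z^2+N(A)+y(A)\,\big].
\]
We show that the bracket is at least $8\Lambda$ for some $A$. A uniformly random $A$ has $\E\,y(A)=0$. If at least $8M/9$ heavy teams have three or more members, then $3J/z^2\ge8\Lambda$. If at least $8M/z$ have at most one member, then $\E N(A)\ge8\Lambda$. In either case averaging gives the required $A$. Otherwise at least $M/10$ heavy teams are pairs, and Proposition~\ref{p:dense} applies.

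Thus $D\le V-8\Lambda\le v(q)-\Lambda$, and $1-D/v(q)\ge1/(5z^2)=\Omega(\sqrt{\rho L})$.
\end{proof}

Every rational $\rho\le\rho_0$ arises here once $m$ is suitably large. Together with Propositions~\ref{p:label} and~\ref{p:sqrt}, this determines the worst gap over labeling instances with a fixed margin, $n\ge2\tau$ and $\tau/m=\rho\le1/4$: it is $\Theta(\sqrt{\rho\ln(e/\rho)})$. We next show that Proposition~\ref{p:main} is optimal for every team size.

\begin{prop}\label{p:tight}
There is a constant $c>0$ with the following property. For every integer $k\ge1$ and rational $\rho\in(0,1/4]$, some instance with monotone utilities and $\tau/B=\rho$ has a randomized strategy $q$ with $\kappa\le4k$ and
\[
D\le\Big(1-c\min\big\{1,\sqrt{k\rho\ln(e/\rho)}\big\}\Big)v(q).
\]
\end{prop}
\begin{proof}
We give one construction for each term of $L=\ln(e/(k\rho))+\ln k$.

If $k\rho\le\rho_0$, take the instance and strategy of Proposition~\ref{p:log} with ratio $k\rho$. Replace each worker with a unit of $k$ workers, which counts as present only if all its members are, and multiply the budget by $k$. This preserves $D$ and $v(q)$. Teams have at most $2k$ members and $v(q)\ge v(q,\emptyset)/2$, so $\kappa\le4k$. The relative loss is $\Omega(\sqrt{k\rho\ln(e/(k\rho))})$.

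For the second construction, choose any $\tau,B$ with ratio $\rho$. Let $j\ge1$ be the largest integer for which $k'=4^{j-1}\le k$ and $\beta=\sqrt{\rho jk'}\le1/2$. Maximality gives $\beta=\Omega(\min\{1,\sqrt{k\rho\ln(2k)}\})$. Take $b=\lceil\tau/\beta\rceil$ blocks, each with $j$ heavy tasks and its own workers, indexed by $\{1,2,3,4\}^j$. The $i$th coordinate splits a block's workers into four \emph{crews} of size $k'$. The $i$th task of the block is completed exactly when its surviving team contains one of these crews. Each of the $M=bj$ heavy tasks is worth $1/M$, and $Mk'\le2\beta B\le B$. Add $B-Mk'$ light tasks worth $1/B$, each completed by any one worker from a separate large pool. The total utility $U$ lies in $[1,2]$.

Let $q$ give every heavy task a random crew and every light task a random pool worker. Disabling one worker costs at most $1/(4b)$ in expectation, so $v(q)\ge U-\tau/(4b)$ and $\kappa\le2k$.

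In a feasible assignment, call a heavy task \emph{doubled} if its team contains at least two of its crews. If at most $M/2$ tasks are doubled, some $\tau$ blocks contain at least $\tau j/2$ undoubled tasks. One suitably chosen worker defeats all undoubled tasks of a block, so the assignment falls short of $U$ by at least $\tau/(2b)$. Otherwise, spare crews take at least $Mk'/2$ of the budget. Completing all tasks requires exactly $B$, and each task is worth at least $1/B$ per required worker. The shortfall is then at least $Mk'/(2B)\ge\tau/(2b)$. Hence $v(q)-D\ge\tau/(4b)\ge\beta/8$, a relative loss of at least $\beta/16$.

If $k\rho>\rho_0$, the second construction alone gives a constant loss. Otherwise, take the better of the two.
\end{proof}

\section{A single target}

We return to labeling instances with $\tau=1$, the game of~\cite{HV17}. Here we can remove the logarithm and find the exact condition under which the gap vanishes.

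\subsection{Informative workers}

We first bound how much a vote depends on its individual members. Fix a task, and let $\Delta_w(S)=\err(S\setminus\{w\})-\err(S)\ge0$, which is zero for $w\notin S$.

\begin{prop}\label{p:sens}
With margin $\gamma$, every team $S$ satisfies $\err(S)+\sum_w\Delta_w(S)\le5e^{-\gamma^2|S|}$.
\end{prop}
\begin{proof}
For $|S|\le1$ the left side equals $1$. So assume $|S|\ge2$ and, by continuity, that all proficiencies $p_w$ on this task are below $1$. Put $h_w=\frac12\ln\frac{p_w}{1-p_w}$ and $Z=\prod_{w\in S}1/\cosh h_w$. Each factor equals $2\sqrt{p_w(1-p_w)}\le e^{-2\gamma^2}$. For independent uniform signs $\xi_w$, let $Y=\sum_{w\in S}\xi_wh_w$ and $Y_w=Y-\xi_wh_w$.

Under the two labels, the report vector $\xi$ has probabilities $2^{-|S|}Ze^{\pm Y}$. Hence $\err(S)=\frac Z2\E e^{-|Y|}$, and likewise $\err(S\setminus\{w\})=\frac Z2\cosh(h_w)\,\E e^{-|Y_w|}$. Averaging over $\xi_w$ and subtracting gives
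\[
\Delta_w(S)=\frac Z2\,\E\sinh\big((h_w-|Y_w|)_+\big)\le\frac Z2\sinh(h_w)\Pr[|Y_w|<h_w].
\]

Consider first the workers with $h_w\le1$, and let $\sigma^2$ be the sum of their $h_w^2$. For them $\sinh h_w\le2h_w$. Since $\Pr[|Y_w|<h_w]\le\E[\xi_w\,\sgn\, Y]$, they contribute at most
\[
Z\,\E\Big[\sgn(Y)\sum_{h_w\le1}\xi_wh_w\Big]\le Z\sigma .
\]
We have $Z\le e^{-2\gamma^2|S|}$. We also have $Z\le e^{-\sigma^2/3}$, because $\ln\cosh h\ge h^2/3$ on $[0,1]$. The geometric mean of these bounds gives $Z\sigma\le\sigma e^{-\sigma^2/6}e^{-\gamma^2|S|}\le2e^{-\gamma^2|S|}$.

Suppose that $a$ workers have $h_w>1$. For each of them $\Delta_w(S)\le\frac12Z\cosh h_w$. The product $Z\cosh h_w$ is at most $(2/3)^{a-1}$, and also at most $e^{-2\gamma^2(|S|-1)}$. These workers thus contribute at most $\frac a2(2/3)^{(a-1)/2}e^{1/4}e^{-\gamma^2|S|}\le2e^{-\gamma^2|S|}$. Adding the bound~\eqref{e:basic} on $\err(S)$ completes the proof.
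\end{proof}

This is the column bound needed for Beck--Fiala rounding~\cite{BF81}.

\begin{prop}\label{p:single}
In every labeling instance with $\tau=1$, $n\ge2$ and margin $\gamma$, the gap is at most $81/(\gamma\sqrt m)$.
\end{prop}
\begin{proof}
Let $\delta=1/(\gamma\sqrt m)$, which we may assume is below $1$, and let $\theta=\delta U$. Start from an optimal randomized strategy and empty each team with probability $\delta$. Then, for each task with $u_t>\theta$, add to its team a fixed set of $\min\{n,\lceil\gamma^{-2}\ln(u_t/\theta)\rceil\}$ workers. Since $1+\ln x\le x$, the added sets have total size at most $U/(\gamma^2\theta)=\delta m$. We obtain a policy $q$ with $v(q)\ge(1-\delta)R$.

Regard $x_{t,S}=q_t(S)$ as variables, and define the linear forms
\[
r_0(x)=\sum_{t,S}x_{t,S}\,u_t\,\err_t(S),\qquad r_w(x)=\sum_{t,S}x_{t,S}\,u_t\big(\err_t(S\setminus\{w\})-\err_t(S)\big).
\]
The utility when $w$ is attacked is $U-r_0(x)-r_w(x)$. Call a variable \emph{floating} if it lies in $(0,1)$. A task whose added set is $W$ has no floating variable. So, by Proposition~\ref{p:sens}, the coefficients of each floating variable sum to at most $5\theta$ over all forms.

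Call a form \emph{active} if its coefficients on floating variables sum to more than $10\theta$. If $N>0$ variables float, fewer than $N/2$ forms are active. At most $N/2$ tasks have floating variables, since $\sum_Sx_{t,S}=1$. Hence there is a nonzero direction on the floating variables which preserves these sums and all active forms. Choose its sign so that $\sum_{t,S}x_{t,S}|S|$ does not increase, and move until another variable reaches $0$ or $1$.

Repeating this step ends in a feasible assignment. A form is constant while active, and changes by at most $10\theta$ afterwards. Therefore $D\ge(1-\delta)R-20\delta U\ge(1-81\delta)R$.
\end{proof}

With Proposition~\ref{p:sqrt}, the worst gap for a single target and a fixed margin is $\Theta(1/\sqrt m)$.

\subsection{Nearly uninformative workers}

Proposition~\ref{p:single} gives nothing that vanishes when $\gamma$ has order $1/\sqrt m$, and this is unavoidable. A weak crowd helps an expert mainly when it is large enough to outvote the expert. Hiring the whole crowd some of the time can then beat always hiring part of it.

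\begin{prop}\label{p:counter}
For every $a>0$ there is $c(a)>0$ such that, for all large $m$, some labeling instance with $\tau=1$, task-independent proficiencies and margin $a/\sqrt m$ has gap at least $c(a)$.
\end{prop}
\begin{proof}
There are two experts, with proficiencies $p_1>p_2$, and a crowd of $m$ workers with proficiency $1/2+a/\sqrt m$. One main task has utility $1$, and $m-1$ minor tasks have utility $V/m$. The constants $p_1,p_2,V$ will depend only on $a$.

By the central limit theorem, the log-likelihood ratio of $\lfloor ym\rfloor$ crowd reports in favor of the true label tends to $N(\sigma^2/2,\sigma^2)$, where $\sigma=4a\sqrt y$. Together with one expert of proficiency $p$ and log-odds $\ell=\ln\frac p{1-p}$, their accuracy tends to
\[
F_p(y)=p\,\Phi\Big(\frac\sigma2+\frac\ell\sigma\Big)+(1-p)\,\Phi\Big(\frac\sigma2-\frac\ell\sigma\Big),\qquad F_p(0)=p,
\]
where $\Phi$ is the standard normal distribution function. The convergence is uniform on $[0,1]$, because accuracy is monotone in $y$ and the limit is continuous. For $y>0$, differentiation gives
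\[
\frac{\partial F_p}{\partial p}=\Phi\Big(\frac\sigma2+\frac\ell\sigma\Big)-\Phi\Big(\frac\sigma2-\frac\ell\sigma\Big)>0,\qquad
\frac{\partial F_p}{\partial(\sigma^2)}=\sqrt{\frac{p(1-p)}{8\pi\sigma^2}}\exp\Big(-\frac{\ell^2}{2\sigma^2}-\frac{\sigma^2}8\Big).
\]
The latter increases in $\sigma^2$ whenever $\ell^2>\sigma^2+\sigma^4/4$. So we can choose $p_2<1$ such that $F_p$ is strictly convex on $[0,1]$ for all $p\in[p_2,1)$. Writing $g_i=F_{p_i}(1)-p_i>0$, choose $p_1$ and then $V$ with
\begin{equation}\label{e:param}
0<p_1-p_2<g_2<Vp_2<g_2+(2p_2-1)g_1 .
\end{equation}

A \emph{split} is a probability vector $(y,x_0,x_1,x_2)$. It spends a fraction $y$ of the budget on crowd workers for the main task. It spends fractions $x_0,x_1,x_2$ on minor tasks done by the crowd, expert 1 and expert 2, respectively. Define
\[
P_1=F_{p_2}(y)+V(x_0/2+p_2x_2),\qquad P_2=F_{p_1}(y)+V(x_0/2+p_1x_1).
\]
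Let $D^*$ be the maximum of $\min(P_1,P_2)$ over splits. The accuracy of a minor team is at most the sum of its proficiencies. Hence every feasible assignment has a split such that attacking expert $i$ leaves at most $P_i+o(1)$, for both $i$. Thus $D\le D^*+o(1)$.

Conversely, each split can be realized up to rounding, with both experts on the main task, one worker per assigned minor task, and no crowd worker used twice. Attacking expert $i$ then leaves $P_i-o(1)$, and attacking a crowd worker leaves at least $P_1-o(1)$. Since $R\le1+V$, it suffices to find a mixture of two splits whose expected $P_1$ and $P_2$ both exceed $D^*$. Take a split which attains $D^*$.

If $0<y<1$, the split is a convex combination of $(1,0,0,0)$ and a split with $y=0$. By strict convexity, the corresponding mixture increases both payoffs.

If $y=1$, then $D^*=P_1=p_2+g_2<P_2$. The split $(0,0,0,1)$ has $P_1=p_2+Vp_2>D^*$. Mixing it in with small probability puts both payoffs above $D^*$.

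If $y=0$, let $\alpha=1/(2p_2)\in(1/2,1)$ and $\bar P=\alpha P_1+(1-\alpha)P_2$. Every split with $y=0$ has
\[
\bar P\le C:=\alpha p_2+(1-\alpha)p_1+V/2,
\]
with equality if $x_1=0$. In particular $D^*\le C$. The split $(1,0,0,0)$ has $\bar P>C$, by the last inequality of~\eqref{e:param}. On splits with $y=x_1=0$, the difference $P_1-P_2=p_2-p_1+Vp_2x_2$ is negative at $x_2=0$ and positive at $x_2=1$. So we can play $(1,0,0,0)$ with a small positive probability, and otherwise such a split, with $x_2$ chosen to make the two expected payoffs equal. Their common value is the expectation of $\bar P$, which exceeds $C$.
\end{proof}

Propositions~\ref{p:single} and~\ref{p:counter} together give a threshold. For a single target and any sequence of margins $\gamma_m$, the worst gap over labeling instances with $m$ tasks tends to zero if and only if $\gamma_m\sqrt m\to\infty$.

\section{Discussion and Conclusions}

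We have shown that redundancy can replace secrecy in adversarial task allocation, and found the rate of exchange. For arbitrary monotone task utilities, making a randomized strategy deterministic costs a fraction $O(\sqrt{\kappa\rho\ln(e/\rho)})$ of its utility, and this is optimal for $\rho\le1/4$. In the labeling game of Hajaj and Vorobeychik with optimal voting, the worst-case advantage of secrecy decays as $1/\sqrt m$ for a fixed margin, but can persist when the margin has order $1/\sqrt m$.

Our bounds are worst-case rates, and their constants are too large to account for the particular percentages measured on small random instances in~\cite{HV17}. They rely on monotonicity, so they do not cover attacked workers who lie without being detected, and we have not considered capacity limits on workers. For labeling tasks, two questions remain: the optimal dependence on $\gamma$ when $\tau$ grows, and the point between $\tau=1$ and $\tau=m^{1/3}$ at which the logarithm becomes necessary.

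\end{document}
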